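\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\argmax}{\mathop{\mathrm{argmax}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Regret Bound for\\ Future Information-Directed Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a nonstationary bandit, an observation is useful to the extent that it helps with decisions still to come. Future Information-Directed Sampling (FIDS), due to Song, Russo and Pacchiano, is built on this principle. Its authors bound its Bayesian regret over \(n\) rounds with \(K\) arms and \(\sigma\)-sub-Gaussian rewards by \(2\sigma\sqrt{2KnH}\), where \(H\) is the entropy of the sequence of optimal arms. In this paper, we give a short, self-contained proof of their theorem. The proof follows one quantity, the posterior entropy of the optimal arms of the remaining rounds, and consists of a one-round inequality and a telescoping sum. It yields the smaller bound \(2\sigma\sqrt{KnH}\), and it also applies when FIDS looks only a fixed number of rounds ahead.
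\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns multi-armed bandits whose reward distributions change over time according to a known prior. The optimal arms \(A_1^\star,\dots,A_n^\star\) then form a random sequence, and the entropy \(H\) of that sequence measures how much the learner has to find out. Russo and Van Roy \cite{russo2016} showed that the one-round regret of Thompson Sampling (TS) \cite{thompson1933} is controlled by the information it gains about the current optimal arm. Min and Russo \cite{min2023} deduced that TS has regret at most \(\sigma\sqrt{2KnH}\) in the nonstationary setting.

Song, Russo and Pacchiano \cite{song2026} proposed \emph{Future Information-Directed Sampling} (FIDS), whose exploration bonus counts only information about \emph{later} optimal arms. Their main theorem states that its regret is at most twice the bound for TS. The difficulty is that regret is measured against \(A_t^\star\), while the bonus concerns \(A_{t+1}^\star,\dots,A_n^\star\). Their proof converts one information gain into the other through an identity for conditional mutual information. It then bounds two sums separately, one by a chain rule over observations and the other by a reversed chain rule over optimal arms.

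Our observation is that the two sums are parts of a single telescoping sum. Let \(U_t\) be the posterior entropy of \((A_t^\star,\dots,A_n^\star)\) at the start of round \(t\). During the round, \(U_t\) falls in expectation for two reasons: \(A_t^\star\) leaves the list, and a reward is observed. The first decrease is the same for every action. The second is exactly the information in the FIDS bonus. Their total is at least the information that the reward carries about the whole list, \(A_t^\star\) included, and so it controls the regret of the round.

We obtain the following results.
\begin{enumerate}
\item In Theorem~\ref{thm:regret} we prove the regret bound of \cite{song2026}, with the constant reduced by a factor of \(\sqrt2\). The proof uses no result from \cite{song2026} and does not assume a bound on the information ratio. Its only lemma is a standard sub-Gaussian inequality, which we prove in one display.
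\item In Proposition~\ref{prop:window} we apply the same proof to the truncated-window policy, for which \cite{song2026} states no guarantee. This extension is not needed for the theorem.
\end{enumerate}

\section{Preliminaries and Problem Formulation}\label{sec:prelim}

We work in the model of \cite{song2026}. There are \(n\) rounds and a set \(\mathcal A\) of \(K\) arms. An array of reward distributions \(\nu=(\nu_{t,a})\) is drawn from a known prior, and given \(\nu\) the rewards \(R_{t,a}\sim\nu_{t,a}\) are independent. The optimal arm \(A_t^\star\) maximizes the mean of \(\nu_{t,a}\) over \(a\), with ties broken by any fixed rule.

Before round \(t\), the learner has seen \(\mathcal F_{t-1}=(A_1,R_1,\dots,A_{t-1},R_{t-1})\). It computes a distribution \(\pi_t\in\Delta(\mathcal A)\) from this history, draws \(A_t\sim\pi_t\) using fresh randomness, and observes \(R_t=R_{t,A_t}\). Rewards are taken to be integrable, and the Bayesian regret is
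\[
\mathrm{Regret}(\pi,n)=\E\left[\sum_{t=1}^n\big(R_{t,A_t^\star}-R_t\big)\right].
\]
A random variable \(X\) is \(\sigma\)-sub-Gaussian if \(\E[e^{\lambda X}]\le e^{\lambda^2\sigma^2/2}\) for all \(\lambda\in\mathbb R\).

\begin{assumption}\label{ass:subg}
For a known \(\sigma\ge0\) and all \(t\) and \(a\), the variable \(R_{t,a}-\E[R_{t,a}\mid\mathcal F_{t-1}]\) is \(\sigma\)-sub-Gaussian given \(\mathcal F_{t-1}\).\footnote{This is Assumption 2.1 of \cite{song2026}. It is printed there with \(\mathcal F_t\), which in \cite{russo2016} denotes the history \emph{before} round \(t\). The proof in \cite{song2026} uses it in that sense, and \cite{min2023} states it with \(\mathcal F_{t-1}\). The reading is forced. If \(n=1\) and the reward vector is \((1,0)\) or \((0,1)\) with equal probability, then conditioning on the first observation would allow \(\sigma=0\), although every policy has regret \(1/2\).}
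\end{assumption}

\noindent{\bf Notation.}
We write \(A^\star_{i:j}\) for the list of \(A_s^\star\) with \(i\le s\le j\) and \(1\le s\le n\). An empty list has entropy zero. A subscript \(t\) on \(\Prob\), \(\E\), \(H\) or \(I\) means that the probability, expectation, entropy or mutual information is computed under the posterior \(\Prob(\cdot\mid\mathcal F_{t-1})\). Logarithms are natural. Appendix~\ref{app:info} gives the definitions.

\subsection{Preliminaries about Sub-Gaussian Variables}

A centered sub-Gaussian variable can be correlated with an event only if it carries information about that event. The next lemma is a form of the inequality behind the sub-Gaussian bounds of \cite{russo2016,russozou}. Its proof is in Appendix~\ref{app:lemma}.

\begin{lemma}\label{lem:subg}
Let \(X\) be \(\sigma\)-sub-Gaussian and let \(Y\) take finitely many values. For any set \(S\) of these values,
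\[
\E\big[\one\{Y\in S\}\,X\big]\le\sigma\sqrt{2\,\Prob(Y\in S)\,I(Y;X)}.
\]
\end{lemma}

\section{Regret of the FIDS Algorithm}\label{sec:regret}

Put \(c=\sigma\sqrt{2K}\). For \(q\in\Delta(\mathcal A)\), define the future information and the FIDS objective by
\begin{equation}\label{eq:objective}
g_t(q)=\sum_a q(a)\,I_t(A^\star_{t+1:n};R_{t,a}),
\qquad
J_t(q)=\sum_a q(a)\,\E_t[R_{t,a}]+c\sqrt{g_t(q)}.
\end{equation}
FIDS \cite{song2026} plays any \(\pi_t\in\argmax_q J_t(q)\) in round \(t\).

\begin{theorem}\label{thm:regret}
If Assumption~\ref{ass:subg} holds, then
\[
\mathrm{Regret}(\pi^{\mathrm{FIDS}},n)\le2\sigma\sqrt{K\,n\,H(A^\star_{1:n})}.
\]
\end{theorem}

The bound in Theorem 3.2 of \cite{song2026} is \(\sqrt2\) times larger, so that theorem follows.

\begin{proof}
Let \(U_t=H_t(A^\star_{t:n})\), so that \(U_1=H(A^\star_{1:n})\) and \(U_{n+1}=0\). Let \(h_t=U_t-H_t(A^\star_{t+1:n})\). Deleting an entry from a list cannot increase its entropy or its conditional entropy. Hence \(h_t\ge0\), and for every arm \(a\),
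\begin{equation}\label{eq:drop}
h_t+I_t(A^\star_{t+1:n};R_{t,a})
\;=\;U_t-H_t(A^\star_{t+1:n}\mid R_{t,a})
\;\ge\;I_t(A^\star_{t:n};R_{t,a}).
\end{equation}

We first bound the regret of round \(t\). With \(p(a)=\Prob_t(A_t^\star=a)\) and \(m_a=\E_t[R_{t,a}]\),
\begin{align*}
\E_t[R_{t,A_t^\star}]
&=\sum_a p(a)m_a+\sum_a\E_t\big[\one\{A_t^\star=a\}(R_{t,a}-m_a)\big]\\
&\stackrel{(a)}{\le}\sum_a p(a)m_a+\sigma\sum_a\sqrt{2p(a)\big(h_t+I_t(A^\star_{t+1:n};R_{t,a})\big)}\\
&\stackrel{(b)}{\le}\sum_a p(a)m_a+c\sqrt{h_t+g_t(p)}\\
&\stackrel{(c)}{\le}J_t(p)+c\sqrt{h_t}
\;\stackrel{(d)}{\le}\;J_t(\pi_t)+c\sqrt{h_t}.
\end{align*}
Here (a) is Lemma~\ref{lem:subg} under \(\Prob_t\), with \(X=R_{t,a}-m_a\) and \(Y=A^\star_{t:n}\), followed by \eqref{eq:drop}; (b) is Cauchy--Schwarz over the \(K\) arms; (c) is \(\sqrt{x+y}\le\sqrt x+\sqrt y\); and (d) is the definition of FIDS.

Under \(\Prob_t\), the action \(A_t\sim\pi_t\) is independent of the optimal arms and of \((R_{t,a})_{a\in\mathcal A}\). This gives \(\E_t[R_t]=\sum_a\pi_t(a)m_a\) and \(\E_t[U_{t+1}]=\sum_a\pi_t(a)H_t(A^\star_{t+1:n}\mid R_{t,a})\). The chain above, and the equality in \eqref{eq:drop} averaged over \(a\sim\pi_t\), therefore read
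\begin{equation}\label{eq:round}
\E_t[R_{t,A_t^\star}-R_t]\le c\Big(\sqrt{h_t}+\sqrt{g_t(\pi_t)}\Big),
\qquad
h_t+g_t(\pi_t)=U_t-\E_t[U_{t+1}].
\end{equation}
Now sum over \(t\), take expectations, and apply Cauchy--Schwarz to all \(2n\) square roots at once:
\begin{equation}\label{eq:sum}
\mathrm{Regret}(\pi^{\mathrm{FIDS}},n)
\le c\sqrt{2n\sum_{t=1}^n\E\big[h_t+g_t(\pi_t)\big]}
=c\sqrt{2n\,U_1}.
\end{equation}
The last sum telescopes by \eqref{eq:round}, and \(c\sqrt{2nU_1}=2\sigma\sqrt{KnH(A^\star_{1:n})}\).
\end{proof}

\begin{remark}[Relation to the original proof]
Steps (a) and (b) are the argument of \cite{russo2016}, applied to the list \(A^\star_{t:n}\) in place of a single optimal arm. Steps (c) and (d), which compare FIDS with the TS distribution \(p\), come from \cite{song2026}, where \(h_t=H_t(A_t^\star\mid A^\star_{t+1:n})\) also appears. The new ingredient is \eqref{eq:drop}. Its inequality replaces the case analysis and the conditional mutual information identity in Lemma C.3 of \cite{song2026}. Its equality replaces both summation arguments, Lemmas C.2 and C.4. Those two lemmas bound \(\sum_t\E[g_t(\pi_t)]\) and \(\sum_t\E[h_t]\) by \(H(A^\star_{1:n})\) each. In fact the two sums add up to exactly \(H(A^\star_{1:n})\), which accounts for the factor \(\sqrt2\).
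\end{remark}

\section{Extension to the Truncated-Window Objective}\label{sec:window}

To make FIDS tractable, \cite{song2026} replaces \(A^\star_{t+1:n}\) in \eqref{eq:objective} by \(A^\star_{t+1:t+k}\), for a window length \(1\le k\le n\). Let \(\pi^{(k)}\) be a policy that maximizes this objective, computed from the exact posterior.

\begin{proposition}\label{prop:window}
If Assumption~\ref{ass:subg} holds, then
\[
\mathrm{Regret}(\pi^{(k)},n)\le2\sigma\sqrt{K\,n\sum_{s=1}^nH(A_s^\star\mid A^\star_{s-k:s-1})}.
\]
\end{proposition}

When the optimal arms form a Markov chain of order \(k\), the sum equals \(H(A^\star_{1:n})\). In that case the truncated policy has the same guarantee as full FIDS.

\begin{proof}
Repeat the proof of Theorem~\ref{thm:regret} with \(A^\star_{t:t+k}\) and \(A^\star_{t+1:t+k}\) in place of \(A^\star_{t:n}\) and \(A^\star_{t+1:n}\). The inequalities in \eqref{eq:round} and \eqref{eq:sum} hold as before. The equality in \eqref{eq:round} becomes
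\[
h_t+g_t(\pi_t)=H_t(A^\star_{t:t+k})-\E_t\big[H_{t+1}(A^\star_{t+1:t+k})\big].
\]
Let \(V_t=\E[H_t(A^\star_{t:t+k-1})]\), so that \(V_1=H(A^\star_{1:k})\) and \(V_{n+1}=0\). By the chain rule, and because conditioning on \(\mathcal F_{t-1}\) cannot increase entropy on average,
\[
\E\big[h_t+g_t(\pi_t)\big]\le V_t-V_{t+1}+H(A^\star_{t+k}\mid A^\star_{t:t+k-1}),
\]
where the last term is absent if \(t+k>n\). Summing over \(t\) and expanding \(H(A^\star_{1:k})\) by the chain rule gives the sum in the statement.
\end{proof}

\section{Conclusion}

The regret bound for FIDS follows from tracking the entropy of the optimal arms that remain. The expected decrease of this entropy controls the regret of each round, and the decreases add up to \(H(A^\star_{1:n})\). The resulting bound is within a factor of \(\sqrt2\) of the one for TS, and the argument extends to truncated windows. We have not determined the best constant, and we have not analyzed the error caused by learning the posterior from data.

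\appendix

\section{More Related Work}

\paragraph{Bayesian Nonstationary Bandits.}
The closest work is \cite{song2026}, which contains the only earlier proof of the FIDS bound that we know. Min and Russo \cite{min2023} introduced the entropy of the optimal-arm sequence as a measure of difficulty. Liu, Kuang and Van Roy \cite{liu-ps} earlier used a learning target that moves with time, namely the future rewards, and bounded regret against a different benchmark in terms of cumulative predictive information. They extend that analysis to other target processes in \cite{liu-def}. Our accounting is in the same spirit, with the future optimal arms as the target.

\paragraph{Information-Directed Methods and Potentials.}
Transferring a guarantee from TS to a policy that optimizes a trade-off between regret and information goes back to \cite{russo2014}. Telescoping the entropy, or another potential, of the posterior of a fixed target is also standard \cite{russo2016,ls2019,xu2026}. Here the target loses one entry per round, and the entropy lost with that entry covers the gap between current and future information.

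\section{Information Theoretic Preliminaries}\label{app:info}

Let \(Y\) take finitely many values and let \(X\) be any random variable. Write \(P(y)=\Prob(Y=y)\) and \(P(y\mid X)=\Prob(Y=y\mid X)\). Both \(P(Y)\) and \(P(Y\mid X)\) are positive almost surely. As in \cite{cover},
\[
H(Y)=-\E\log P(Y),\qquad H(Y\mid X)=-\E\log P(Y\mid X),\qquad I(Y;X)=H(Y)-H(Y\mid X).
\]
If \(Y\) is a list, deleting one of its entries can only increase \(P(Y)\) and \(P(Y\mid X)\), so it can only decrease both entropies. This is the fact used in \eqref{eq:drop}.

\section{Proof of Lemma~\ref{lem:subg}}\label{app:lemma}

The argument is the usual Donsker--Varadhan change of measure (see \cite[Chapter 4]{blm}), written out in full.

\begin{proof}
Fix \(\lambda\in\mathbb R\) and let \(f(y,x)=\one\{y\in S\}(\lambda x-\lambda^2\sigma^2/2)\). Since \(X\) is \(\sigma\)-sub-Gaussian, \(\E[e^{f(y,X)}]\le1\) for every \(y\). By Jensen's inequality, and then by conditioning on \(X\),
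\[
\E[f(Y,X)]-I(Y;X)
=\E\log\frac{e^{f(Y,X)}P(Y)}{P(Y\mid X)}
\le\log\E\,\frac{e^{f(Y,X)}P(Y)}{P(Y\mid X)}
\le\log\sum_yP(y)\,\E[e^{f(y,X)}]\le0.
\]
Thus \(\lambda\,\E[\one\{Y\in S\}X]-\lambda^2\sigma^2\,\Prob(Y\in S)/2\le I(Y;X)\) for every \(\lambda\). Maximizing over \(\lambda\) gives the claim. If \(\sigma^2\,\Prob(Y\in S)=0\), the same inequality forces \(\E[\one\{Y\in S\}X]=0\).
\end{proof}

\end{document}
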